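# Gaussian mixture approximation of SDE transition densities with optimal error at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-based learning of a stochastic differential equation (SDE) requires a computable substitute for its transition density. For noise level $\varepsilon$ and step $h$, Zhu and Li bounded the mean-square error of the Gaussian step underlying their DynGMA method. Their bound contains a term $h^2\varepsilon^4$ that refinement does not reduce, and it does not cover mixtures. We construct a deterministic Gaussian mixture, with positive weights, that has no such floor. For elliptic SDEs in $\mathbb R^D$ with $s\ge2$ bounded derivatives, its mean-square error over an entire observation interval $\Delta t=Kh$ is $O((\varepsilon^2h)^s(\varepsilon^2h+h^2))$, uniformly in $\varepsilon$, $h$ and $K$. It has $K^{D/2}$ components up to logarithms, and it also satisfies Hellinger and Kullback–Leibler bounds. Up to logarithms, no Gaussian mixture of the same size is more accurate in the worst case. With uniform steps, the method also attains, up to a constant, the smallest worst-case error of any deterministic method using as many evaluations of the coefficients.

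## 1. Introduction

Many randomly perturbed systems are observed only at widely spaced times. Fitting an SDE to such data by maximum likelihood calls for an approximate transition density that is positive, normalized, explicit, and accurate over the whole gap between observations. Gaussian mixtures have the first three properties automatically. This paper concerns the fourth.

Building on the small-noise expansion of Blagoveshchenskii [5], Zhu and Li [20] approximate one step by a Gaussian $X_h$ whose mean and covariance are computed in $L$ substeps. For elliptic equations with two bounded derivatives and noise of size $\varepsilon$, their main estimate [20, Theorem 3.2] is
$$\mathbb E|x(h)-X_h|^2\le Ch^2\big(\varepsilon^4+\varepsilon^2h^3/L^4+h^4/L^4\big).\tag{1}$$
Their dynamical Gaussian mixture approximation (DynGMA) joins $K$ such steps by cubature. Its size grows exponentially in $K$, and no error bound is given for it. Kullback–Leibler bounds for a single Gaussian appear in [18].

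Other approaches reach higher accuracy in other forms. Closed-form expansions [1, 8, 11] have arbitrary order as the time gap tends to zero, but must be modified to give probability densities. Li, Lu, Mattingly and Wang [10] obtain weak order two by sampling from mixtures, and Davie [6] uses Edgeworth corrections to couple sampling schemes to the solution. For $C^2$ coefficients, Alfonsi, Jourdain and Kohatsu-Higa [2] prove that the $K$-step Euler marginal has Wasserstein error $O(K^{-1}\sqrt{\log K})$, and $O(K^{-1})$ on graded time grids. That marginal has no finite formula. Deterministic schemes propagate densities by quadrature [4] or by adaptively fitted Gaussians [3].

The closest complexity results are those of Müller-Gronbach, Ritter and Yaroslavtseva [15, 16], who approximate the marginal by point masses at a fixed time and noise level. Up to an arbitrarily small loss, they identify the exponent $s/D$ in the number of coefficient evaluations. In the number of atoms, the exponent for Lipschitz test functions is only $1/D$. Approximation of a *known* density by Gaussian mixtures is studied in [9, 12].

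**Table 1.** Guarantees for the law of $x(\Delta t)$, with $\delta=\varepsilon\sqrt{\Delta t}$.

| Method | Output | Error |
|---|---|---|
| Zhu–Li [20] | one Gaussian | $W_2=O(\delta^2)$ as $L\to\infty$ |
| Mixture sampling [10] | Markov chain | weak order two |
| Euler scheme [2] | Markov chain | $W_2=O(K^{-1})$, fixed noise |
| Quadrature [15] | $N$ point masses | $W_1$ almost $N^{-1/D}$, fixed noise |
| This paper | $N$ Gaussians | $W_2\approx\delta^{s+1}N^{-(s+1)/D}+\Delta t\,\delta^sN^{-(s+2)/D}$, optimal up to logarithms |

In this paper we replace cubature by a redistribution of weight among Gaussians on a lattice. The analysis compares each step with the exact law in a weighted $L^2$ norm and controls its mean separately. A Poincaré inequality then lets the diffusion smooth the local errors, so that they add up without loss. With the two derivatives assumed in [20], a bounded number of components already multiplies the floor in (1) by $\varepsilon^2h+h^2$. With more components the error tends to zero at every fixed $\varepsilon$ and $\Delta t$, at a rate that is optimal jointly in these parameters.

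Section 2 fixes the setting. Section 3 gives the method and its error estimates, and Section 4 the lower bounds. Section 5 is a summary. The proofs are in Appendix A.

## 2. Transition densities in learning SDEs

Consider
$$dx(t)=f(x(t))\,dt+\varepsilon\sigma(x(t))\,d\omega(t),\qquad x(0)=z\in\mathbb R^D,\tag{2}$$
where $\omega$ is a $D$-dimensional Brownian motion. In applications $f$ and $\sigma$ are neural networks. Put $a=\sigma\sigma^\top$.

Fix an integer $s\ge2$ and a number $B\ge2$. The class $\mathcal C_s$ consists of the pairs $(f,\sigma)$ of $C^s$ functions such that $a\ge B^{-1}I$ and all entries of
$$f(z),\qquad \partial^\alpha f\quad(1\le|\alpha|\le s),\qquad \partial^\alpha\sigma\quad(0\le|\alpha|\le s)$$
are bounded by $B$. For $s=2$ this is the setting of (1), with ellipticity measured relative to $\varepsilon^2$. Throughout, $\varepsilon,\Delta t\in(0,1]$, and **the constants $c,C,\eta_0>0$ depend only on $D,s,B$.**

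Let $p$ be the density of $x(\Delta t)$. We measure errors by
$$W_2^2(p,q)=\min_{X\sim p,\ X'\sim q}\mathbb E|X-X'|^2,\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \mathrm{KL}(p\|q)=\int p\log\frac pq .$$
Thus (1) is a bound on $W_2^2$. We write $\phi_S$ for the density of $\mathcal N(0,S)$. For integers $K,L\ge1$, set
$$h=\frac{\Delta t}K,\qquad\delta=\varepsilon\sqrt{\Delta t},\qquad\eta=\varepsilon\sqrt h,\qquad\eta_*=\frac\eta{\sqrt L},\qquad\ell=\log\frac1\eta .$$

## 3. Numerical methods

### 3.1. Gaussian mixtures on a lattice

For a step of length $\tau$, put $\gamma=\varepsilon\sqrt\tau$ and $\lambda=\log(1/\gamma)$. Fix $v=e^{-4DB}/(4B)$. The step replaces each component according to
$$\mathcal N(x,v_0\gamma^2I)\ \longmapsto\sum_{x'\in(\gamma/\lambda)\mathbb Z^D}\pi(x,x')\,\mathcal N(x',v\gamma^2I),\qquad0\le v_0\le v,\tag{3}$$
with weights $\pi$ defined in Section 3.2. The new components share one lattice and one covariance, so they can be merged.

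**Algorithm 1.**

1. Apply Euler's method to $\dot x=f(x)$ on $[0,\Delta t]$ with $\lceil\Delta t/\delta\rceil$ equal steps. Call the nodes $z_0=z,z_1,\dots$ and the polygon $\bar z(t)$.
2. Put $n=\lceil\sqrt{KL}\rceil$. Tabulate the Taylor polynomials of degree $s-1$ of $f$ and $a$ on
$$\mathcal Z=\bigcup_i\Big(z_i+\delta\,\Big\{\tfrac j{n-|j|}:\ j\in\mathbb Z,\ |j|<n\Big\}^D\Big).$$
3. Start from the point mass at $z$. Apply (3) for $(K-1)L$ steps of length $h/L$, and then for one step of length $h$.
4. After a step ending at time $t$, merge equal components and delete those centered farther than $\delta\ell$ from $\bar z(t)$.
5. Normalize the final weights and return the mixture $q$.

The parameter $K$ determines the size of the output, and $L$ the accuracy of its weights.

**Remark 3.1.** Some change to DynGMA is needed for convergence of densities. Take $f=0$ and $\sigma=I$. With the cubature rule of [20], every component has covariance $\eta^2I$ and center in $z+\eta\sqrt{D+1}\,\mathbb Z^D$. The function $\cos\big(2\pi[x-z]_1/(\eta\sqrt{D+1})\big)$ then has mean $e^{-2\pi^2/(D+1)}$ under DynGMA and $e^{-2\pi^2K/(D+1)}$ under $p$. So for every $K\ge2$ the $L^1$ error is at least $c$, and the $W_2$ error is at least $c\eta$.

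### 3.2. Transition weights via an asymptotic expansion

We use a perturbation expansion of a familiar type (compare [11]), followed by Gaussian quasi-interpolation in the spirit of [13].

Rescale the step to $t\in[0,1]$. Let $F_t,A_t$ be the Taylor polynomials of degree $s-1$ of $f,a$ at a point $\zeta(t)$, and solve
$$\dot\mu=\tau F_t(\mu),\qquad\mu(0)=x.\tag{4}$$
In Algorithm 1, $\zeta$ is piecewise constant. At each multiple of $1/\lceil\tau/\eta_*\rceil$, including $0$, it is reset to a point of $\mathcal Z$ nearest to $\mu$.

Define homogeneous polynomials $b_k$ and $a_k$ in $y$, of degrees $k+1$ and $k$, by
$$\hat b:=\frac\tau\gamma\big[F_t(\mu+\gamma y)-F_t(\mu)\big]=\sum_{k=0}^{s-2}\gamma^kb_k(t,y),\qquad\hat a:=A_t(\mu+\gamma y)=\sum_{k=0}^{s-1}\gamma^ka_k(t,y).$$
Write $b_0=Jy$ and $b_{s-1}=0$. Compute a matrix $\Sigma(t)$ and polynomials $\Pi_j(t,\xi)$ from
$$\begin{aligned}\dot\Sigma&=J\Sigma+\Sigma J^\top+a_0,&\Sigma(0)&=v_0I,\\ \dot\Pi_j&=\xi^\top J\nabla_\xi\Pi_j+\sum_{k=1}^j\mathcal A_k\Pi_{j-k},&\Pi_j(0,\cdot)&=0\quad(1\le j<s).\end{aligned}\tag{5}$$
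Here $\Pi_0=1$ and, with the commuting operators $\mathcal D=\nabla_\xi+\Sigma\xi$,
$$\mathcal A_k=\sum_i\xi_i\,b_k^i(t,\mathcal D)+\frac12\sum_{i,i'}\xi_i\xi_{i'}\,a_k^{ii'}(t,\mathcal D).$$
Since $\deg\Pi_j\le3j$, this is a finite system of ODEs. For $s=2$ it adds one cubic polynomial to the mean and covariance equations.

Put $\Pi=\sum_{j<s}\gamma^j\Pi_j(1,\cdot)$. The weights in (3), normalized to sum to one, are
$$\pi(x,x')\ \propto\ \mathbf 1_{\{|y'|\le\lambda\}}\big[\Pi(-\nabla)\phi_{\Sigma(1)-vI}\big](y'),\qquad y'=\frac{x'-\mu(1)}\gamma.\tag{6}$$

**Theorem 3.1.** *Let $(f,\sigma)\in\mathcal C_s$, $K,L\ge1$ and $\varepsilon\sqrt h\le\eta_0$. Algorithm 1 is well defined. It evaluates the coefficients and their derivatives at no more than $C(1+\Delta t/\delta)(KL)^{D/2}$ points. It returns a mixture $q$ of at most $CK^{D/2}\ell^{2D}$ Gaussians with positive weights. There is a coupling of $x(\Delta t)$ with a random variable $X\sim q$ such that*
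$$\mathbb E|x(\Delta t)-X|^2\le C(\varepsilon^2h)^s\Big(\varepsilon^2h+h^2+\frac{\varepsilon^2\Delta t+\Delta t^2}{L^s}\Big).\tag{7}$$
*Moreover, with $q^+=(1-\eta^{2s})q+\eta^{2s}\mathcal N(\bar z(\Delta t),\delta^2I)$,*
$$H^2(p,q)\le C\mathcal E,\qquad\mathrm{KL}(p\|q^+)\le C\ell\,\mathcal E,\qquad\mathcal E=(\varepsilon^2h)^s\Big(1+\frac h{\varepsilon^2}+\frac{\log^2K+\Delta t/\varepsilon^2}{L^s}\Big).\tag{8}$$

The condition on $\eta$ holds whenever $K\ge\eta_0^{-2}$, so neither the noise nor the observation gap has to be small. For $L=K$, the right side of (7) is at most $C(\varepsilon^2h)^s(\varepsilon^2h+h^2)$. The system (4)–(5) is solved at most $C(KL)^{1+D/2}\log^{2D}(1/\eta_*)$ times.

For a single step, Gauss quadrature of the mixing law, as in [12], removes the logarithm from the number of components.

**Theorem 3.2.** *Under the conditions of Theorem 3.1 with $K=L=1$, the solution of (4)–(5) yields an explicit mixture $q$ of $(13s)^D$ Gaussians with positive weights such that*
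$$W_2^2(p,q)+\varepsilon^2h\,H^2(p,q)\le C(\varepsilon^2h)^s(\varepsilon^2h+h^2).$$

For $s=2$ this bound is $Ch^2\varepsilon^4(\varepsilon^2h+h^2)$, to be compared with (1).

**Remark 3.2.** The system (4)–(5) is piecewise polynomial, so solving it needs no evaluations outside $\mathcal Z$. Solver errors of size $O(\eta_*^{4s+5})$ change the output of (3) by $O(\gamma^{4s+4})$ in $L^1$. This is within the tolerance of Lemma A.2 and does not affect the theorems.

### 3.3. Loss function

The mixture $q^+$ can be inserted directly into the likelihood. Suppose that a family in $\mathcal C_s$ indexed by $\theta$ contains the true coefficients, at $\theta_0$, and that $\theta^*$ minimizes $-\int p_{\theta_0}\log q_\theta^+$. Then
$$H^2(p_{\theta_0},q^+_{\theta^*})\le\mathrm{KL}(p_{\theta_0}\|q^+_{\theta^*})\le\mathrm{KL}(p_{\theta_0}\|q^+_{\theta_0}).$$
By (8) and the triangle inequality, the exact transition density of the fitted SDE satisfies $H^2(p_{\theta^*},p_{\theta_0})\le C\ell\mathcal E$.

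## 4. Optimality

Let $\mathcal G_N$ be the set of all mixtures of at most $N$ Gaussians, with unrestricted means and covariances.

**Theorem 4.1.** *Suppose $\eta\le1/2$ and $1\le N\le cK^{D/2}/\ell$. There is $(f,\sigma)\in\mathcal C_s$ such that every $q\in\mathcal G_N$ satisfies*
$$W_2(p,q)\ge c\eta^s(\eta+h),\qquad H(p,q)\ge c\eta^{s-1}(\eta+h).$$

**Theorem 4.2.** *Consider a deterministic, possibly adaptive, method that evaluates $f,\sigma$ and their derivatives at no more than $c(1+\Delta t/\delta)K^{D/2}$ points and returns a probability measure $q$. For some $(f,\sigma)\in\mathcal C_s$,*
$$W_2(p,q)\ge c\eta^s(\delta+\Delta t).$$

These bounds match Theorem 3.1 with $L=K$ and $L=1$, respectively.

**Corollary 4.1.** *(a) Let $N\ge(13s)^D$. Up to constants and fixed powers of $\log(N/\delta)$, in both directions,*
$$\begin{aligned}\sup_{\mathcal C_s}\inf_{q\in\mathcal G_N}W_2(p,q)&\approx\delta^{s+1}N^{-(s+1)/D}+\Delta t\,\delta^sN^{-(s+2)/D},\\ \sup_{\mathcal C_s}\inf_{q\in\mathcal G_N}H(p,q)&\approx\delta^sN^{-s/D}+\Delta t\,\delta^{s-1}N^{-(s+1)/D}.\end{aligned}$$

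*(b) Let $M\ge C(1+\Delta t/\delta)$. The least worst-case $W_2$ error of a deterministic method using $M$ evaluation points is, up to constants,*
$$(\delta+\Delta t)\,\delta^s\Big(\frac{1+\Delta t/\delta}M\Big)^{s/D}.$$

## 5. Summary

The one-step estimate (1) extends to a convergent estimate for Gaussian mixtures over a whole observation interval. It requires no additional smoothness, improves with each additional derivative, and controls the likelihood as well as the mean-square error.

The evaluation complexity is determined up to constants, while a logarithmic gap remains in the number of components. The constants are not optimized and grow quickly with $D$. We do not claim that the arithmetic cost is optimal, and we have not tested the method numerically. Passing from transition densities to errors in the learned coefficients is a separate inverse problem that is not treated here.

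## Appendix A. Proofs

### A.1. Preliminaries

We identify measures with their densities. Both $W_2^2$ and $H^2$ are jointly convex, and Markov kernels contract $H$. For probability measures,
$$H^2(\alpha,\beta)\le\|\alpha-\beta\|_1\le2H(\alpha,\beta),\qquad H(\alpha,(1+g)\alpha)\le\|g\|_{L^2(\alpha)}.$$
Leaving the common mass in place and applying Cauchy–Schwarz gives, for any $y_0$,
$$W_2^2(\alpha,\beta)\le2\|\alpha-\beta\|_1^{1/2}\Big(\int|y-y_0|^4\,d(\alpha+\beta)\Big)^{1/2}.\tag{9}$$

We use two published estimates.

* **Peyre's inequality** [17, Theorem 1]. If $|\int\varphi\,d(\beta-\alpha)|\le A\|\nabla\varphi\|_{L^2(\alpha)}$ for all $C^1$ functions $\varphi$, then $W_2(\alpha,\beta)\le2A$. In our uses $\beta\le2\alpha$, and truncation and mollification reduce the check to $\varphi\in C_c^\infty$.
* **Gaussian upper bound** [14, Theorem 1.2(i) and Remark 1.3]. Consider an SDE on $[0,1]$ whose coefficients are measurable in time and uniformly Lipschitz in space. Suppose the drift is bounded at the origin and the diffusion is bounded and uniformly elliptic. Then it has a density bounded by $Ct^{-D/2}e^{-c|y-\vartheta_t|^2/t}$, where $\vartheta_t$ is the noiseless solution. The constants depend only on these bounds and $D$.

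Let $\Phi_t$ be the flow of $f$. Applying the second estimate to $(x(t\Delta t)-\Phi_{t\Delta t}(z))/\delta$ gives
$$p(x)\le C\delta^{-D}\exp\big(-c|x-\Phi_{\Delta t}(z)|^2/\delta^2\big).\tag{10}$$

Let $P_t$ be the semigroup of (2). Synchronous coupling gives $W_2(\alpha P_t,\beta P_t)\le CW_2(\alpha,\beta)$ for $t\le1$. The next estimates are standard; we include the proof to track $\varepsilon$.

**Lemma A.1.** *For $0<t\le1$ and $\varphi\in C^2$ with bounded first and second derivatives,*
$$P_t\varphi^2-(P_t\varphi)^2\le C\varepsilon^2t\,P_t|\nabla\varphi|^2,\tag{11}$$
$$|\nabla P_t\varphi|^2+\varepsilon^2t\,|\nabla^2P_t\varphi|^2\le C\min\big\{P_t|\nabla\varphi|^2,\ (\varepsilon^2t)^{-1}P_t\varphi^2\big\}.\tag{12}$$

*Proof.* The first two derivatives of $x(t)$ with respect to its initial point have bounded moments. The chain rule therefore gives $|\nabla P_t\varphi|^2\le CP_t|\nabla\varphi|^2$. Inserting this into
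$$P_t\varphi^2-(P_t\varphi)^2=\varepsilon^2\int_0^tP_r|\sigma^\top\nabla P_{t-r}\varphi|^2\,dr$$
proves (11).

The Bismut–Elworthy–Li formula [7] states that
$$\partial_iP_t\varphi=\mathbb E[\varphi(x(t))V_i],\qquad V_i=\frac1{\varepsilon t}\int_0^t\big\langle\sigma^{-1}(x(r))\,\partial_ix(r),\,d\omega(r)\big\rangle.$$
Both $V_i$ and $\partial_jV_i$ are centered and have $L^4$ norm at most $C/(\varepsilon\sqrt t)$. This gives the other gradient bound. Differentiating again,
$$\partial_j\partial_iP_t\varphi=\mathbb E[\nabla\varphi(x(t))\cdot\partial_jx(t)\,V_i]+\mathrm{Cov}(\varphi(x(t)),\partial_jV_i).$$
Hölder's inequality and (11) give $\varepsilon^2t|\nabla^2P_t\varphi|^2\le CP_t|\nabla\varphi|^2$. For the remaining bound, apply this at time $t/2$ to $P_{t/2}\varphi$ and use the gradient bound. ∎

By (11), (12), the law of total variance and the Gaussian Poincaré inequality, the measure $\nu=\mathcal N(x,v_0\gamma^2I)P_\tau$ satisfies
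$$\mathrm{Var}_\nu\varphi\le C\gamma^2\|\nabla\varphi\|_{L^2(\nu)}^2.\tag{13}$$
Mollification extends this to $C^1$ functions with bounded gradient.

### A.2. One step

In this subsection $\tau\le1$ and $\gamma\le\eta_0$, with $\eta_0$ sufficiently small. Note that $\gamma^2\le\tau$. Put
$$r=r(t)=\sqrt{v_0+t},\qquad\rho=\gamma^{s-1}(\gamma+\tau)\le2\gamma^{s-1}.$$
We allow any piecewise continuous path $\zeta$ such that
$$|\mu(t)-\zeta(t)|\le\kappa\min\{\gamma,\ (\gamma+\tau)r(t)\},\qquad1\le\kappa\le\lambda^3.\tag{14}$$
A quantity is *negligible* if it is $O(\gamma^m)$ for every $m$, uniformly in the data of the step. An example is $e^{-c\lambda^2}$.

**Lemma A.2.** *Assume (14). In the coordinate $y=(x'-\mu(1))/\gamma$, let $p_1$ be the exact law $\nu$ and let $\hat p$ be the right side of (3).*

*(i) The weights (6) are positive for $|y'|\le\lambda$. A center $\Xi$ drawn from them satisfies, in this coordinate, $\mathbb Ee^{c|\Xi|^2}\le C$ and $|\mathbb E\Xi|\le C\tau$.*

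*(ii) There is a function $g$ with $|g|\le1$ and $\int gp_1=0$ such that*
$$\|g\|_{L^2(p_1)}\le C\kappa^s\rho,\qquad\Big|\int y\,gp_1\Big|\le C\kappa^s\tau\gamma^{s-1},\qquad\|\hat p-(1+g)p_1\|_1\le C\gamma^{4s+4}.$$

*Proof.* **Step 1: the residual.** Start (2) from $\mathcal N(x,v_0\gamma^2I)$, and let $p_t$ be the law of $Y_t=(x(\tau t)-\mu(t))/\gamma$. Its generator is $\mathcal L=b\cdot\nabla+\frac12\tilde a:\nabla^2$, where
$$b=\frac\tau\gamma\big[f(\mu+\gamma y)-F_t(\mu)\big],\qquad\tilde a=a(\mu+\gamma y).$$
With $d=|\mu-\zeta|/\gamma$, Taylor's theorem gives, for $i=0,1,2$,
$$|\nabla^i(b-\hat b)|\le C\tau\gamma^{s-1}(d+|y|)^{s-i},\qquad|\nabla^i(\tilde a-\hat a)|\le C\gamma^s(d+|y|)^{s-i}.\tag{15}$$
Since $f$ is Lipschitz, it follows that $|b|\le C\tau(1+|y|)$. Thus $Y_t$ has bounded moments of every order.

The coefficients of $b_k$ are $O(\tau)$, and those of $a_k$ are $O(1)$. Also $\|J\|\le2DB$ and $a_0\ge I/(2B)$. Hence
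$$cr^2I\le\Sigma(t)\le Cr^2I,\qquad\Sigma(1)\ge2vI.$$

Say that a polynomial in $\xi$ has order $j$ if its coefficient of $\xi^\alpha$ is $O(r^{j+|\alpha|})$ for every $\alpha$. Each component of $\mathcal D$ raises the order by one, and multiplication by $\xi_i$ lowers it by one. So $\mathcal A_k$ raises the order by at least $k-2$. The operator $\xi^\top J\nabla_\xi$ preserves degrees, and $\int_0^tr^{m-2}\le2r(t)^m$ for $m\ge1$. By induction in (5), $\Pi_j$ has order $j$. Also $\Pi_j(t,0)=0$ for $j\ge1$.

Set
$$u_j=\Pi_j(t,-\nabla)\phi_{\Sigma(t)},\qquad u=\sum_{j<s}\gamma^ju_j,\qquad Q=1+|y|/r.$$
Then $\int u=1$ and
$$|\nabla^iu_j|\le Cr^{j-i}Q^Cu_0\qquad(i\le2).\tag{16}$$
Both $u$ and $u_0$ tend weakly to $p_0$ as $t\downarrow0$.

Let $\mathcal L_k=b_k\cdot\nabla+\frac12a_k:\nabla^2$ and $\hat{\mathcal L}=\sum_k\gamma^k\mathcal L_k$. Since $\int e^{\xi\cdot y}u_j\,dy=\Pi_je^{\xi^\top\Sigma\xi/2}$, the system (5) says that $\partial_tu_j=\sum_{k=0}^j\mathcal L_k^*u_{j-k}$. Therefore
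$$R:=(\partial_t-\mathcal L^*)u=-(\mathcal L-\hat{\mathcal L})^*u-\sum_{j,k<s,\ j+k\ge s}\gamma^{j+k}\mathcal L_k^*u_j.$$

By (16), $|\mathcal L_k^*u_j|\le Cr^{j+k-2}Q^Cu_0$. As $s\ge2$, the last sum is $O(\gamma^sQ^Cu_0)$. Expand $(\mathcal L-\hat{\mathcal L})^*u$ by the product rule and apply (15) and (16). Only the term $(\tilde a-\hat a):\nabla^2u$ carries a factor $r^{-2}$. For that term, (14) gives
$$(d+|y|)^s\le C\kappa^s\,r\,(1+\tau/\gamma)\,Q^s.$$
The same calculation applies to $u_0$, with the sum replaced by $\sum_{k\ge1}\gamma^k\mathcal L_k^*u_0$. We obtain
$$|R|\le C\kappa^s\rho\,t^{-1/2}Q^Cu_0,\qquad|(\partial_t-\mathcal L^*)u_0|\le C\kappa^s\gamma\,t^{-1/2}Q^Cu_0.\tag{17}$$

**Step 2: comparison with the exact law.** Let $P_{t',t}$ be the transition kernel of $Y$. For $\tilde u=u$ and for $\tilde u=e^{-2\sqrt t}u_0$, Duhamel's formula reads
$$\tilde u(t)=p_t+\int_0^t\big[(\partial_t-\mathcal L^*)\tilde u\big](t')\,P_{t',t}\,dt'.$$
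It follows by differentiating $\int\tilde u(t')P_{t',t}\varphi$ in $t'$ for $\varphi\in C_c^\infty$. The integral converges by (17).

On $\{Q\le\lambda\}$, the second bound in (17) is at most $t^{-1/2}u_0$. So $(\partial_t-\mathcal L^*)(e^{-2\sqrt t}u_0)\le0$ there. Moreover, $\int_{Q>\lambda}Q^Cu_0$ is negligible. Since $P_{t',t}$ is positive and preserves mass, $\|(u_0-e^2p_t)_+\|_1$ is negligible.

Define $G_t$ by
$$G_tp_t=\mathbf 1_{\{Q\le\lambda\}}\frac R{u_0}\min\{u_0,e^2p_t\}.$$
By (17),
$$\|G_t\|_{L^2(p_t)}\le C\kappa^s\rho\,t^{-1/2},\qquad|G_t|\le\gamma^{1/2}t^{-1/2},$$
and $t^{1/2}\|R-G_tp_t\|_1$ is negligible. Duhamel's formula for $u$ now gives
$$u(t)=(1+g_t)p_t+E_t,\qquad g_t(y)=\mathbb E\Big[\int_0^tG_{t'}(Y_{t'})\,dt'\ \Big|\ Y_t=y\Big].\tag{18}$$
Here $\|g_t\|_{L^2(p_t)}\le C\kappa^s\rho$, $|g_t|\le2\gamma^{1/2}$, and $\|E_t\|_1$ is negligible. Since $|E_t|\le|u|+2p_t$, Cauchy–Schwarz shows that every absolute moment of $E_t$ is negligible.

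**Step 3: the mean.** By (15), (16) and the bound $O(\tau)$ on the coefficients of $b_k$,
$$\frac d{dt}\int yu=\sum_{j+k<s}\gamma^{j+k}\int b_ku_j=\int bu+O(\kappa^s\tau\gamma^{s-1}).$$
Also $\frac d{dt}\int yp_t=\int bp_t$, and (18) gives $|\int b(u-p_t)|\le C\tau\kappa^s\rho$. Hence
$$\Big|\int y\,(u(1)-p_1)\Big|\le C\kappa^s\tau\gamma^{s-1},\qquad\Big|\int yp_1\Big|\le C\tau.\tag{19}$$

**Step 4: the lattice.** Put $S=\Sigma(1)-vI\ge vI$ and $\psi=\Pi(-\nabla)\phi_S$. Then $u(1)=\psi*\phi_{vI}$. For $|y'|\le\lambda$,
$$|\psi(y')/\phi_S(y')-1|\le C\gamma(1+|y'|)^{3s}\le\tfrac12.\tag{20}$$

For fixed $y$, the function $y'\mapsto\psi(y')\phi_{vI}(y-y')$ is the product of $\phi_{\Sigma(1)}(y)$, a polynomial, and a Gaussian density. That Gaussian has mean $O(|y|)$ and covariance between $vI/2$ and $vI$. The Fourier transform of the product is therefore bounded by
$$C(1+|y|)^{3s}\phi_{\Sigma(1)}(y)\,e^{-c|\xi|^2}.$$
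Poisson summation over any translate $\Lambda$ of $\lambda^{-1}\mathbb Z^D$ yields
$$\Big\|\lambda^{-D}\sum_{y'\in\Lambda}\psi(y')\phi_{vI}(\cdot-y')-u(1)\Big\|_1\le Ce^{-c\lambda^2}.$$
The terms with $|y'|>\lambda$ have negligible total mass, and $\int u(1)=1$. So the normalizing constant differs negligibly from one, and $\|\hat p-u(1)\|_1$ is negligible.

Positivity and the exponential moment follow from (20). By Cauchy–Schwarz, the means of $\hat p$ and $u(1)$ differ negligibly. Since $\mathbb E\Xi$ is the mean of $\hat p$, (19) completes (i).

For (ii), take $g=g_1-\int g_1p_1$. The subtracted constant equals $-\int E_1$ and is negligible. The claims follow from (18) and (19). ∎

**Lemma A.3.** *Let $\hat\nu$ be $\hat p$ in the original coordinate. Under (14),*
$$W_2(\hat\nu,\nu)+\gamma H(\hat\nu,\nu)\le C\kappa^s\gamma^s(\gamma+\tau),\tag{21}$$
*and for $\tau\le t\le1$,*
$$W_2(\hat\nu P_t,\nu P_t)+\varepsilon\sqrt t\,H(\hat\nu P_t,\nu P_t)\le C\kappa^s\tau\gamma^s\Big(1+\frac\varepsilon{\sqrt t}\Big).\tag{22}$$

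*Proof.* By (9) and Lemma A.2, both distances between $\hat\nu$ and $(1+g)\nu$ are at most $C\gamma^{s+2}\le C\tau\gamma^s$. This remains true after applying $P_t$. We may therefore replace $\hat\nu$ by $(1+g)\nu$.

By (13), $|\int\varphi g\,d\nu|\le C\kappa^s\rho\gamma\|\nabla\varphi\|_{L^2(\nu)}$. Peyre's inequality and the bound on $\|g\|_{L^2(\nu)}$ give (21).

For (22), let $\psi=P_t\varphi$ and $m=\int\nabla\psi\,d\nu$. Applying (13) twice,
$$\mathrm{Var}_\nu(\psi-m\cdot x)\le C\gamma^2\|\nabla\psi-m\|^2_{L^2(\nu)}\le C\gamma^4\|\nabla^2\psi\|^2_{L^2(\nu)}.$$
For the linear part, Lemma A.2 gives $|\int xg\,d\nu|\le C\kappa^s\tau\gamma^s$. Thus
$$\Big|\int\psi g\,d\nu\Big|\le C\kappa^s\big(\tau\gamma^s\|\nabla\psi\|_{L^2(\nu)}+\rho\gamma^2\|\nabla^2\psi\|_{L^2(\nu)}\big).$$
We have $\rho\gamma^2/(\varepsilon\sqrt t)=\tau\gamma^s(\varepsilon+\sqrt\tau)/\sqrt t$. By (12) and $\tau\le t$, the right side is at most
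$$C\kappa^s\tau\gamma^s\Big(1+\frac\varepsilon{\sqrt t}\Big)\min\Big\{\|\nabla\varphi\|_{L^2(\nu P_t)},\ \frac{\|\varphi\|_{L^2(\nu P_t)}}{\varepsilon\sqrt t}\Big\}.$$
The first alternative and Peyre's inequality bound $W_2$. The second bounds the $L^2(\nu P_t)$ norm of the density of $(g\nu)P_t$ with respect to $\nu P_t$, and hence bounds $H$. ∎

### A.3. Proof of Theorem 3.1

**Step 1: the table.** The bound on $|\mathcal Z|$ is immediate. The Euler step is at most $\delta$. So $|\bar z(t)-\Phi_t(z)|\le C\delta$, and each $\Phi_t(z)$ lies within $C\delta$ of a node.

For a real number $y\ge0$, put $j=\lfloor ny/(1+y)\rfloor$. Then
$$0\le y-\frac j{n-j}\le\frac{(1+y)^2}n.$$
Applying this in each coordinate gives, for all $x$ and $t\le\Delta t$,
$$\mathrm{dist}(x,\mathcal Z)\le C\eta_*\big(1+|x-\Phi_t(z)|/\delta\big)^2.\tag{23}$$

**Step 2: verification of (14).** Let $0=t_0<t_1<\dots$ be the times of the algorithm. Consider a step from a retained center $x$ at time $t_k$, and put
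$$U=1+|x-\Phi_{t_k}(z)|/\delta\le C\ell.$$
Run (4) until $|\mu(t)-\Phi_{\tau t}(x)|$ reaches $\delta$ or $|\mu-\zeta|$ reaches $1$. Until then,
$$|\mu(t)-\Phi_{t_k+\tau t}(z)|\le C\delta U,\qquad|\dot\mu|\le C\tau U.$$
The reset rule, (23) and Gronwall's inequality give
$$|\mu-\zeta|\le C\eta_*U^2<\tfrac12,\qquad|\mu(t)-\Phi_{\tau t}(x)|\le C\tau(\eta_*U^2)^s\le\tfrac12\tau\eta_*.\tag{24}$$
Here we used $\ell\le\log(1/\eta_*)$ and the smallness of $\eta_0$. Neither threshold is reached, so (24) holds on $[0,1]$.

For $k\ge1$ the incoming covariance is $v\eta_*^2I$, so $\gamma r\ge\sqrt v\,\eta_*$. For $k=0$ we have $x=z\in\mathcal Z$, so the reset rule gives $|\mu-\zeta|\le C\tau t\le C\tau r$. In both cases $\eta_*\le\gamma$. Hence (14) holds with $\kappa=CU^2\le\lambda^3$, and the weights are positive.

**Step 3: the chain without deletion.** For the analysis only, define the transition from a center that would be deleted by taking $\zeta=\mu$. Then (14) holds with $\kappa=1$, and $\mu(1)=\Phi_\tau(x)$.

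The weights now define a Markov chain $X_k$ of centers, with $X_0=z$. Let $\tau_k$, $\gamma_k$ and $\kappa_k$ be the parameters of its $k$th step. By (24) and Lemma A.2(i),
$$X_{k+1}=\Phi_{\tau_k}(X_k)+O(\tau_k\delta)+\gamma_k\tilde\Xi_k.$$
The $\tilde\Xi_k$ are martingale differences with $\mathbb E[e^{\xi\cdot\tilde\Xi_k}\mid X_0,\dots,X_k]\le e^{C|\xi|^2}$.

Since $\Phi_\tau-\mathrm{id}$ is $C\tau$-Lipschitz, the discrete Gronwall inequality gives
$$\max_k|X_k-\Phi_{t_k}(z)|\le C\delta+C\max_k\Big|\sum_{j<k}\gamma_j\tilde\Xi_j\Big|.$$
We have $\sum_j\gamma_j^2=\delta^2$. Doob's inequality for exponentials therefore yields
$$\mathbb P\big(\max_k|X_k-\Phi_{t_k}(z)|>A\delta\big)\le Ce^{-cA^2}\qquad(A>0).\tag{25}$$
In particular, $\mathbb E\kappa_k^{2s}\le C$ for every $k$.

**Step 4: summation.** Let $\bar q_k$ be the mixture at time $t_k$ without deletion, and let $\bar q$ be the final one. Apply the triangle inequality along the sequence $\bar q_kP_{\Delta t-t_k}$, which starts at $p$ and ends at $\bar q$.

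By convexity and $\mathbb E\kappa_k^{2s}\le C$, the last increment obeys (21) with $\kappa$ replaced by a constant. In the same way, the other increments obey (22) with $\tau=h/L$, $\gamma=\eta_*$ and $t=j\tau$ for $L\le j<KL$. Over these values of $t$,
$$\sum\tau\le\Delta t,\qquad\sum\frac\tau{\sqrt t}\le2\sqrt{\Delta t},\qquad\sum\frac\tau t\le1+\log K.$$
Consequently,
$$\begin{aligned}W_2(p,\bar q)&\le C\eta^s(\eta+h)+C\eta_*^s(\Delta t+\delta),\\ H(p,\bar q)&\le C\eta^s\big(1+\sqrt h/\varepsilon\big)+C\eta_*^s\big(\sqrt{\Delta t}/\varepsilon+1+\log K\big).\end{aligned}$$

**Step 5: deletion.** The output $q$ is obtained from $\bar q$ by conditioning the chain never to visit a deleted center. By (25), the excluded event has probability at most $Ce^{-c\ell^2}$. Thus $q\le2\bar q$ and $\|q-\bar q\|_1\le Ce^{-c\ell^2}$.

By (9) and (25), both distances between $q$ and $\bar q$ are at most $C\eta^{s+1}$. This proves (7) and the Hellinger bound. The retained centers lie on a lattice of spacing $\eta/\ell$ in a ball of radius $\delta\ell$, so there are at most $CK^{D/2}\ell^{2D}$ of them.

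**Step 6: relative entropy.** Since $\|q-q^+\|_1\le2\eta^{2s}$, we have $H^2(p,q^+)\le C\mathcal E$. With $y=(x-\bar z(\Delta t))/\delta$, (10) gives
$$\log_+(p/q^+)\le C\ell+|y|^2/2.$$
Apply the inequality $w\log w-w+1\le C(1+\log_+w)(\sqrt w-1)^2$ to $w=p/q^+$. Where $p>q^+$ we have $(\sqrt p-\sqrt{q^+})^2\le p$. Hence, for $A\ge1$,
$$\mathrm{KL}(p\|q^+)\le CA\ell\,H^2(p,q^+)+C\int_{|y|^2>A\ell}|y|^2p(x)\,dx.$$
For a sufficiently large constant $A$, (10) bounds the last term by $C\eta^{2s}$. ∎

### A.4. Proof of Theorem 3.2

Here $\tau=h$ and $\gamma=\eta$. By Step 2 above, (14) holds with $\kappa=C$.

Put $\vartheta=\eta^{1/4}$ and $S=\Sigma(1)-\vartheta^2I\ge vI$. Define a polynomial $T$ by
$$\Pi(-\nabla)\phi_{\vartheta^2I}(y)=T(y/\vartheta)\,\phi_{\vartheta^2I}(y).$$
Its degree is at most $3s-3$. Since $\eta^j\vartheta^{-3j}=\eta^{j/4}$, the coefficients of $T-1$ are $O(\eta^{1/4})$.

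Let $(y_i,w_i)$ be the tensor Gauss–Hermite rule for $Z\sim\mathcal N(0,I)$ with $13s$ nodes per axis. Set
$$q=\sum_iw_iT(y_i)\,\mathcal N\big(\mu(1)+\eta\vartheta y_i,\ \eta^2S\big).$$
The weights are positive for small $\eta$, and they sum to $\mathbb ET(Z)=1$.

We have $u(1)=\mathbb E[T(Z)\phi_S(\cdot-\vartheta Z)]$. Expand the $L^1$-valued map $y'\mapsto\phi_S(\cdot-y')$ through degree $16s+15$. The remainder has norm at most $C|y'|^{16s+16}$. The rule is exact through degree $26s-1\ge19s+12$, so it integrates $T$ times the Taylor polynomial exactly.

In the rescaled coordinate, therefore,
$$\|q-u(1)\|_1\le C\vartheta^{16s+16}=C\eta^{4s+4}.$$
Thus $q$ satisfies Lemma A.2(ii) and has bounded rescaled moments. The proof of (21) applies to it and gives the theorem. ∎

### A.5. Proof of Theorem 4.1

We compare a packing of transition laws with a covering of $\mathcal G_N$, following the classical metric-entropy method. Put $n=\lceil\sqrt K\rceil$ and $\rho=\eta^{s-1}(\eta+h)$. Taking $c$ small in the hypothesis makes $n$ as large as needed. We write $\triangle$ for the Laplacian.

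**Step 1: a family of equations.** Divide $[1,2]^D$ into $n^D$ equal cubes with lower corners $y_j$. Fix a nonzero $\chi_0\in C_c^\infty((0,1)^D)$. For $\iota\in\{0,1\}^{n^D}$, put
$$\chi_\iota(y)=\sum_j\iota_j\,\chi_0(n(y-y_j)).$$
With $y=(x-z)/\delta$, define
$$f_\iota(x)=c_1\eta^sn^{-1}\nabla\chi_\iota(y),\qquad\sigma_\iota(x)=\big(1+c_1\eta^sn^{-2}\triangle\chi_\iota(y)\big)^{1/2}I.$$
Each derivative in $x$ costs a factor $n/\delta\le2/\eta$. So these pairs lie in $\mathcal C_s$ when $c_1$ is small. Until $c_1$ is fixed below, all constants are independent of it.

Let $p_t^\iota$ be the law of $(x(t\Delta t)-z)/\delta$. Its generator is $\frac12\triangle+\mathcal B_\iota$, where
$$\mathcal B_\iota=\frac{\beta_1}{2n^2}(\triangle\chi_\iota)\triangle+\frac{\beta_2}n\nabla\chi_\iota\cdot\nabla,\qquad\beta_1=c_1\eta^s,\quad\beta_2=c_1\eta^s\frac{\Delta t}\delta.$$
The number $\beta=\beta_1+\beta_2/n$ is comparable to $c_1\rho$. Since $s\ge2$, we have $n^2\beta\le Cc_1(\delta^2+\Delta t)\le Cc_1$.

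The derivatives of $\phi_{tI}$ are bounded on $[1,2]^D$, uniformly in $t\le1$. Duhamel's formula gives
$$\|p_t^\iota-\phi_{tI}\|_1\le\int_0^t\|\mathcal B_\iota^*\phi_{t'I}\|_1\,dt'\le Cn^2\beta.$$
Since $\|\phi_{(1-r)I}-\phi_I\|_1\le Cr$, it follows that
$$\|p_{1-r}^\iota-\phi_I\|_1\le C(c_1+r)\qquad(0\le r\le1).\tag{26}$$

**Step 2: separation.** By the Varshamov–Gilbert bound [19, Lemma 2.9], there are at least $2^{n^D/8}$ indices that differ pairwise in at least $n^D/8$ places. Take two of them, $\iota$ and $\iota'$, and put $\chi=\chi_\iota-\chi_{\iota'}$.

Let $\mathcal H_r=e^{r\triangle/2}$. Itô's formula gives
$$\int\triangle\chi\,p_1^\iota-(\mathcal H_1\triangle\chi)(0)=\int_0^1\!\!\int(\mathcal B_\iota\mathcal H_r\triangle\chi)\,p_{1-r}^\iota\,dy\,dr.$$
With $m_r=\min\{n,r^{-1/2}\}$, we have $\|\nabla^k\mathcal H_r\chi\|_\infty\le Cm_r^k$ for $k\le4$. Hence
$$\|\mathcal B_\iota\mathcal H_r\triangle\chi\|_\infty\le C\beta n\,m_r^3,\qquad\int_0^1m_r^3\,dr\le3n,\qquad\int_0^1r\,m_r^3\,dr\le2.$$
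By (26), replacing $p_{1-r}^\iota$ by $\phi_I$ changes the double integral by at most $C\beta n(c_1n+1)$.

Next, $\int_0^1\mathcal H_r\triangle\chi\,dr=2(\mathcal H_1\chi-\chi)$, and $\|\mathcal B_\iota\mathcal H_1\chi\|_\infty\le C\beta n$. Subtracting the identity for $\iota'$ from the one for $\iota$, we get
$$\int\triangle\chi\,(p_1^{\iota'}-p_1^\iota)=\int\Big(\frac{\beta_1}{n^2}(\triangle\chi)^2+\frac{2\beta_2}n|\nabla\chi|^2\Big)\phi_I+O\big(\beta n^2(c_1+1/n)\big).$$
The integral on the right is at least $c\beta n^2$, because $\iota$ and $\iota'$ differ on at least an eighth of the cubes. Fix $c_1$ so small, and require $n$ so large, that the error is at most half of this.

Define the metric
$$\mathsf d(p',p'')=\sup\Big\{\int\varphi\,d(p'-p''):\ |\varphi|\le1,\ \mathrm{Lip}\,\varphi\le n\Big\}\le\min\{2H(p',p''),\ nW_2(p',p'')\}.$$
The function $\triangle\chi/(Cn^2)$ is admissible. So the selected laws $p_1^\iota$ are pairwise more than $20\alpha$ apart in $\mathsf d$, where $\alpha=c_2\rho$ and $c_2>0$ is a small constant.

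**Step 3: counting mixtures.** Suppose each selected law lies within $\alpha$ of some $q^\iota\in\mathcal G_N$.

The laws $p_1^\iota$ have bounded second moments. Choose $R_0=C\alpha^{-1/2}$ so that they give mass at most $\alpha$ to $\{|y|>R_0-1\}$. Testing with $\min\{1,(|y|-R_0+1)_+\}$ gives $q^\iota(|y|>R_0)\le2\alpha$.

The components with at least half their mass outside this ball have total weight at most $4\alpha$. Replace them by $\mathcal N(0,I)$, at a cost of at most $8\alpha$ in $\mathsf d$. One-dimensional projections show that every other component has mean of norm at most $R_0$ and covariance at most $4R_0^2I$.

Round the weights to a grid of size $c\alpha/N$, keeping their sum equal to one. Round the entries of the means and of the covariance square roots to a grid of size $c\alpha/n$. This costs at most another $\alpha$. The number of possible results is at most
$$(CNnR_0/\alpha)^{CN}\le e^{CN\ell},$$
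because $N\le n^D$, $n\le2/\eta$ and $\alpha\ge c\eta^s$.

Each selected law is within $10\alpha$ of its rounded mixture, so the rounded mixtures are distinct. This forces $n^D\le CN\ell$, contrary to the hypothesis when $c$ is small. Hence some $p_1^\iota$ has $\mathsf d$-distance at least $\alpha$ from $\mathcal G_N$. In the original coordinate this gives $H\ge\alpha/2$ and $W_2\ge\delta\alpha/n\ge c\eta\rho$. ∎

### A.6. Proof of Theorem 4.2

We hide bump functions between the evaluation points, a standard device in information-based complexity (compare [15]). Run the method on $f_0=e_1$, $\sigma_0=I$, whose solution is $x^0(t)=z+te_1+\varepsilon\omega(t)$.

The box
$$\Omega=z+[\Delta t/2-\delta,\ \Delta t+\delta]\times[-\delta,\delta]^{D-1}$$
contains at least $c_0(1+\Delta t/\delta)K^{D/2}$ disjoint open cubes of side $\eta$. If $c\le c_0/2$, at least half of them contain no evaluation point. Put a rescaled copy of a fixed nonzero smooth bump, with values in $[0,1]$, inside each such cube. Call the sum $\psi$. Then
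$$\int\psi\ge c(1+\Delta t/\delta)\delta^D,\qquad\|\nabla^k\psi\|_\infty\le C\eta^{-k}\quad(k\le s).$$

For $x\in\Omega$, the times $t\in[\Delta t/2,\Delta t]$ with $|[x-z]_1-t|\le2\delta$ have measure at least $\min\{\delta,\Delta t/2\}$. At these times the density of $x^0(t)$ at $x$ is at least $c\delta^{-D}$. Therefore
$$\mathbb E\int_0^{\Delta t}\psi(x^0(t))\,dt\ge c\min\{\delta,\Delta t\}(1+\Delta t/\delta)\ge c_2\Delta t.\tag{27}$$

Let $x^1$ and $x^2$ be the solutions, driven by the same Brownian motion, for
$$(f_1,\sigma_1)=\big((1+c_1\eta^s\psi)e_1,\ I\big),\qquad(f_2,\sigma_2)=\big(e_1,\ (1+c_1\eta^s\psi)^{1/2}I\big).$$
For small $c_1$ both pairs lie in $\mathcal C_s$. They agree with $(f_0,\sigma_0)$ near every evaluation point, so the method returns the same measure for all three equations.

The integral equations give $\|x^i(t)-x^0(t)\|_{L^2}\le Cc_1\eta^s$, and $\psi$ is $C/\eta$-Lipschitz. So for small $c_1$, (27) also holds for $x^1$ and $x^2$ with constant $c_2/2$.

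The mean of $x^1(\Delta t)$ thus differs from that of $x^0(\Delta t)$ by at least $c\eta^s\Delta t$. By Itô's isometry,
$$\mathbb E|x^2(\Delta t)-z-\Delta t\,e_1|^2\ge D\delta^2(1+c\eta^s),$$
whereas the corresponding value for $x^0$ is $D\delta^2$. Means and root second moments are $1$-Lipschitz for $W_2$. So one of the two alternative laws is at distance at least $c\eta^s(\Delta t+\delta)$ from the law of $x^0(\Delta t)$. The common output errs by at least half this distance for one of the equations. ∎

### A.7. Proof of Corollary 4.1

(a) Put $\ell_N=\log(N/\delta)$. For the lower bounds, apply Theorem 4.1 with $K=\lceil(C_1N\ell_N)^{2/D}\rceil$ and $C_1$ large.

For the upper bounds, put $K=\lfloor c_1N^{2/D}\ell_N^{-4}\rfloor$ with $c_1$ small. If $K\ge\eta_0^{-2}$, apply Theorem 3.1 with $L=K$. Otherwise $N\le C\ell_N^{2D}$, and Theorem 3.2 suffices when $\delta\le\eta_0$. In the remaining case $N$ is bounded and $\delta$ is bounded below, so a single Gaussian suffices.

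(b) Take $K$ comparable to $\big(M/(1+\Delta t/\delta)\big)^{2/D}$. With a small constant of proportionality, Theorem 3.1 with $L=1$ gives the upper bound. With a large one, Theorem 4.2 gives the lower bound. ∎
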